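\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathrm{D}}
\newcommand{\CK}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\omega}

\begin{document}

\title{Comparison of Stochastic Information Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partially informed oracles send random public signals to privately informed players, with finitely many states, actions and signals. One oracle dominates another if it can induce every equilibrium outcome that the other can, in every game. We characterize dominance for arbitrary information partitions, extending the theorem of \citet{LLW2026} on deterministic oracles. If the second oracle's partition has $m$ atoms, dominance holds exactly when an explicit linear system is solvable for each of its strategies with $m$ signals. For every $m\geq3$, fewer signals do not suffice and deciding dominance is NP-hard. When disclosure may take any finite number of rounds, dominance is characterized by a condition on the partitions alone.
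\end{abstract}

\noindent\emph{Journal of Economic Literature} classification numbers: C72, D82, D83.

\section{Introduction}

A central bank or a rating agency has more choices than whether to publish a fact. It can issue a noisy assessment, which shifts beliefs without ruling anything out, and it can release its news gradually. A comparison of two such institutions should take these options into account. When can one of them bring about everything that the other can, whatever game the audience is playing?

\citet{LLW2026} answer this question for providers, called \emph{oracles}, that do not randomize. Their main theorem says that Oracle~1 dominates Oracle~2 exactly when it is \emph{jointly more informative} (JMI): each announcement rule of Oracle~2 has a counterpart for Oracle~1 that leaves all players with the same partitions. This paper removes the restriction to deterministic rules. We place no assumption on the partitions of the players or of the oracles.

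For deterministic oracles, it is immaterial whether Oracle~1's set of equilibrium outcomes must equal that of Oracle~2 or only contain it. With randomization the two requirements differ, and we characterize both. Equality holds only when Oracle~1 has the finer partition (Proposition~\ref{prop:exact}). Inclusion gives a much richer order, and we reserve the word dominance for it.

Theorem~\ref{thm:main} shows that dominance is equivalent to a stochastic form of JMI, and reduces it to an explicit linear system. The system involves the players only through their common knowledge components (CKCs). It needs to be solved only for strategies of Oracle~2 with $m$ signals, where $m$ is the number of atoms in that oracle's partition. In particular, dominance is decidable. The more obvious extension of JMI, which asks Oracle~1 to reproduce the joint distribution of the players' posteriors, is too weak (Example~\ref{ex:posteriors}).

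Theorem~\ref{thm:sharp} shows that this test is sharp. Binary signals suffice to compare deterministic oracles. Here, for every $m\geq3$, Oracle~1 may match all strategies with $m-1$ signals and still fail to dominate. Deciding dominance is also NP-hard for every fixed $m\geq3$.

Finally, we let the oracles speak over several rounds. Dominance then has a combinatorial description (Theorem~\ref{thm:seq}). The CKCs must split into groups such that Oracle~1 can address each group exactly as Oracle~2 would, while telling the other groups nothing. The same condition characterizes one-round dominance when $m=2$, and is strictly stronger for every $m\geq3$.

\subsection{Relation to literature}

The comparison of experiments goes back to \citet{Blackwell1951}, and common knowledge components to \citet{Aumann1976}. Apart from \citet{LLW2026}, the closest work is \citet{LLW2025}, which introduces stochastic oracles. That paper identifies dominance with refinement when there is one CKC. For several CKCs it develops a theory of information loops, which yields necessary conditions and treats loop-free environments and mutual dominance. To our knowledge, no necessary and sufficient condition for one-sided dominance under arbitrary partitions was available. Two of its ideas reappear below. Example~\ref{ex:posteriors} builds on the observation that the order of a loop matters, and the linear condition in Proposition~\ref{prop:compare}(a) is a form of its balance condition on loops. Our proofs do not rely on its results.

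\citet{Gossner2000} shows that one fixed information structure induces all equilibrium distributions of another exactly when there is a faithful interpretation between them; see also \citet{LRS2013}. Our notion of matching and Lemma~\ref{lem:match} adapt his idea to public signals about a payoff-relevant state. What is new here is the analysis of when a partition permits such an interpretation for \emph{every} experiment based on another partition. The reduction to $m$ signals uses an extreme-point argument of the kind familiar from Bayesian persuasion \citep{KG2011}. Its sharpness uses the theorem of \citet{Lovasz1978} on Kneser graphs, together with the classical fact that these graphs can be nearly bipartite.

\section{The model}

There are $n\geq2$ players and a finite state space $\Omega$, with a common prior $\mu$ of full support. In state $\w$, player $i$ observes the atom $\Pi_i(\w)$ of a partition $\Pi_i$. We write $\vee$ for the coarsest common refinement and $\wedge$ for the finest common coarsening. The CKCs are the atoms of $\CK=\bigwedge_i\Pi_i$. Every player thus knows the realized CKC. A game $G$ specifies finite action sets $A_i$ and payoffs $u_i:\Omega\times A\to\mathbb{R}$, where $A=\prod_iA_i$.

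Oracle $j\in\{1,2\}$ has a partition $F_j$ of $\Omega$, and $m=|F_2|$. An \emph{environment} consists of $\Omega$, $\mu$ and all these partitions. A \emph{strategy} of Oracle $j$ is an $F_j$-measurable map $\w\mapsto\tau_j(\cdot|\w)$ into the finitely supported distributions on a countably infinite set $S$. Other finite sets of signals are identified with subsets of $S$. A strategy is \emph{deterministic} if all its distributions are point masses. It is \emph{positive} if each signal it uses has positive probability in every state.

In the game $G(\tau)$, the strategy $\tau$ is commonly known. Each player sees his own atom and the public signal, and the players then choose actions, randomizing independently. Let $\mu^i_\tau(\cdot|\w,s)$ be player $i$'s posterior given $\Pi_i(\w)$ and $s$. Let $\D(G(\tau))\subseteq\Delta(\Omega\times A)$ be the set of Nash equilibrium outcomes.

\subsection{Notions of dominance}

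\begin{definition}\label{def:dom}
Oracle~1 \emph{dominates} Oracle~2 if for each $\tau_2$ there is a $\tau_1$ such that $\D(G(\tau_2))\subseteq\D(G(\tau_1))$ for all games $G$. It \emph{exactly dominates} Oracle~2 if the same holds with equality.
\end{definition}

The two notions agree on deterministic strategies \citep[Section~3.1]{LLW2026}. A random signal, however, is also a correlation device, and equality requires Oracle~1 to supply no more correlation than Oracle~2 does.

\begin{proposition}\label{prop:exact}
Oracle~1 exactly dominates Oracle~2 if and only if $F_1$ refines $F_2$. This remains true if $\tau_1$ may depend on the game.
\end{proposition}

All proofs are in the Appendix. The rest of the paper concerns dominance.

\section{Ordering of stochastic oracles}

We first extend JMI. The players should be able to translate Oracle~1's signal into a signal of Oracle~2, agree on the translation, and lose no information by doing so.

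\begin{definition}\label{def:match}
A strategy $\tau_1$ \emph{matches} $\tau_2$ if there is a translation $d(\w,t)\in S$, defined whenever $\tau_1(t|\w)>0$, such that on this domain:
\begin{enumerate}
\item[(M1)] $d(\w,t)=d(\w',t)$ whenever $\Pi_i(\w)=\Pi_i(\w')$ for some $i$;
\item[(M2)] if $t$ has law $\tau_1(\cdot|\w)$, then $d(\w,t)$ has law $\tau_2(\cdot|\w)$;
\item[(M3)] $\mu^i_{\tau_1}(\cdot|\w,t)=\mu^i_{\tau_2}(\cdot|\w,d(\w,t))$ for every $i$.
\end{enumerate}
Oracle~1 is \emph{JMI} than Oracle~2 if every $\tau_2$ is matched by some $\tau_1$.
\end{definition}

\begin{obs}\label{obs:det}
For deterministic strategies, viewed as partitions, $\tau_1$ matches $\tau_2$ if and only if $\Pi_i\vee\tau_1=\Pi_i\vee\tau_2$ for all $i$.
\end{obs}

Indeed, (M2) forces the translation at $\w$ to be the signal that $\tau_2$ sends there. Then (M3) says that the partitions are equal, and this implies (M1).

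\subsection{The characterization}

Fix $\tau_2$ and a finite set $S_0$ containing its signals. A \emph{list} is an element $\xi=(\xi_C)_{C\in\CK}$ of $S_0^{\CK}$. It carries the instruction ``if your component is $C$, act as if Oracle~2 had said $\xi_C$.'' The \emph{matching system} of $\tau_2$ asks for nonnegative $F_1$-measurable functions $q(\xi|\cdot)$, one for each list, such that
\begin{align}
q(\xi|\w)\,\tau_2(\xi_C|\w')&=q(\xi|\w')\,\tau_2(\xi_C|\w)
 &&\text{for all }\xi,\ C\in\CK,\ \w,\w'\in C,\label{L1}\\
\sum_{\xi:\,\xi_C=s}q(\xi|\w)&=\tau_2(s|\w)
 &&\text{for all }s\in S_0,\ C\in\CK,\ \w\in C.\label{L2}
\end{align}
These equations are linear in $q$, and by \eqref{L2} every solution is a strategy of Oracle~1. Adding unused signals to $S_0$ does not affect solvability.

\begin{theorem}\label{thm:main}
In every environment, the following are equivalent.
\begin{enumerate}[(i)]
\item Oracle~1 dominates Oracle~2.
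\item For every game $G$, $\ \bigcup_{\tau_2}\D(G(\tau_2))\subseteq\bigcup_{\tau_1}\D(G(\tau_1))$.
\item Oracle~1 is JMI than Oracle~2.
\item The matching system is solvable for every positive $\tau_2$ with $m=|F_2|$ signals.
\item The matching system is solvable for every $\tau_2$.
\end{enumerate}
Any solution of the matching system of $\tau_2$ matches $\tau_2$. Moreover, (i)--(iii) remain equivalent when each oracle is confined to an arbitrary set of its strategies.
\end{theorem}

Confining both oracles to deterministic strategies and applying Observation~\ref{obs:det} gives Theorem~1 of \citet{LLW2026}. For unrestricted oracles, condition (iv) shows that dominance depends only on the three partitions $F_1$, $F_2$ and $\CK$. It also replaces the quantifiers over all games and all signal sets by one quantifier over $m\times m$ matrices.

\begin{corollary}\label{cor:decide}
Dominance can be decided in time $2^{\mathrm{poly}(|\Omega|)}$ from $F_1$, $F_2$ and $\CK$.
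\end{corollary}

The next example explains why Definition~\ref{def:match} asks for a common translation.

\begin{example}[Matching joint posteriors does not imply dominance]\label{ex:posteriors}
Let $\Omega=\{1,\dots,8\}$ and $\Pi_1=\{\{1,2\},\{3,4\},\{5,6\},\{7,8\}\}$. Let $\Pi_2$ consist of $\{2,3\}$ and singletons. The CKCs are $\{1,2,3,4\}$, $\{5,6\}$ and $\{7,8\}$. The atoms of $F_2$ are $a=\{1,6\}$, $b=\{4,7\}$ and $c=\{2,3,5,8\}$, so a strategy of Oracle~2 is a triple of distributions $(p_a,p_b,p_c)$. Oracle~1 has the following atoms, and can announce two independent draws:
\[
\begin{array}{l|cccc}
\text{atom of }F_1&\{8,1\}&\{2,3\}&\{4,5\}&\{6,7\}\\ \hline
\text{law of the first draw}&p_a&p_c&p_c&p_a\\
\text{law of the second draw}&p_c&p_c&p_b&p_b
\end{array}
\]
On each atom of $\Pi_1$, one draw is distributed as Oracle~2's signal and the other is uninformative. Player~2 learns nothing from either oracle. Hence Oracle~1 can always reproduce the joint law of the state and both posteriors. In particular, it dominates when both oracles are deterministic.

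Now take signals $\{0,1\}$, with $p_a(1)=\frac12$, $p_b(1)=\frac23$ and $p_c(1)=\frac45$. Suppose that $q$ solves the matching system. By \eqref{L1} and $F_1$-measurability, a list $(\xi_1,\xi_2,\xi_3)$ used in one state is used in all, and
\[
1=\frac{q(\xi|4)}{q(\xi|1)}\,\frac{q(\xi|6)}{q(\xi|5)}\,\frac{q(\xi|8)}{q(\xi|7)}
=\frac{p_b(\xi_1)}{p_a(\xi_1)}\,\frac{p_a(\xi_2)}{p_c(\xi_2)}\,\frac{p_c(\xi_3)}{p_b(\xi_3)}
=2^{\xi_1-2\xi_2+\xi_3}.
\]
So only constant lists are used. By \eqref{L2}, the list $(1,1,1)$ has probability $\frac12$ in state~1 and $\frac45$ in state~8. These states share an atom of $F_1$, a contradiction. By Theorem~\ref{thm:main}, Oracle~1 does not dominate Oracle~2.
\end{example}

\subsection{Sharpness of the matching criterion}

For deterministic oracles, it is enough to match the strategies of Oracle~2 that use two signals \citep[Corollary~1]{LLW2026}. No such reduction survives randomization.

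\begin{theorem}\label{thm:sharp}
Fix $m\geq3$. The following hold even for two players with the same partition.
\begin{enumerate}[(a)]
\item There is an environment with $|F_2|=m$ in which Oracle~1 can match every strategy of Oracle~2 with fewer than $m$ signals, but does not dominate Oracle~2.
\item Deciding dominance in environments with $|F_2|=m$ is NP-hard.
\end{enumerate}
\end{theorem}

Condition (iv) of Theorem~\ref{thm:main} ranges over a continuum of strategies, and one might hope to replace it by a simple check on each information loop. Part (b) limits that hope. Unless $\mathrm{NP}=\mathrm{coNP}$, dominance is not equivalent to the absence of obstructions that have polynomial size and can be verified in polynomial time.

\section{Sequential dominance is groupwise refinement}

A \emph{$T$-round strategy} of Oracle $j$ is an $F_j$-measurable map into the finitely supported distributions on $S^T$. In round $r$ of a \emph{$T$-round game}, the $r$-th signal is announced, and each player then chooses from a finite set of actions. A player knows his atom, the signals so far and his own past actions, but does not observe the actions of others. Payoffs depend on the state and on all actions, and an outcome is the joint law of these.

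Oracle~1 \emph{sequentially dominates} Oracle~2 if, for every $T$, it dominates in the sense of Definition~\ref{def:dom} with $T$-round strategies and games. For deterministic oracles this adds nothing, since each round can be matched separately.

\begin{definition}\label{def:group}
A set $K$ of CKCs is \emph{admissible} if there is an $F_1$-measurable map $\varphi_K:\Omega\to F_2$ that equals $F_2(\w)$ on the components in $K$ and is constant on each other component. We say that $F_1$ \emph{groupwise refines} $F_2$ if $\CK$ can be partitioned into admissible sets.
\end{definition}

Admissibility is easy to check. Link two states if they share an atom of $F_1$ or a component outside $K$. Then $K$ is admissible exactly when no chain of links joins two states of $\bigcup K$ that $F_2$ separates.

\begin{theorem}\label{thm:seq}
In every environment, Oracle~1 sequentially dominates Oracle~2 if and only if $F_1$ groupwise refines $F_2$.
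\end{theorem}

Given the groups, Oracle~1 runs one independent copy of Oracle~2's strategy for each group $K$, feeding it the atom $\varphi_K(\w)$. The theorem says that whenever sequential imitation is possible at all, this method achieves it. In a single round, other methods can do strictly better.

\begin{proposition}\label{prop:compare}
Groupwise refinement implies dominance. Furthermore:
\begin{enumerate}[(a)]
\item If $F_2=\{E,E^c\}$, the two are equivalent. They hold exactly when $\one_E=f-g$ for a real $F_1$-measurable function $f$ and a real $\CK$-measurable function $g$, which can be checked in polynomial time.
\item For every $m\geq3$, there is an environment with $|F_2|=m$ in which dominance holds and groupwise refinement fails.
\item For every fixed $m\geq3$, deciding groupwise refinement is NP-complete.
\end{enumerate}
\end{proposition}

\begin{thebibliography}{99}

\bibitem[Aumann(1976)]{Aumann1976}
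Aumann, R.~J. (1976). Agreeing to disagree. \emph{Annals of Statistics} 4, 1236--1239.

\bibitem[Blackwell(1951)]{Blackwell1951}
Blackwell, D. (1951). Comparison of experiments. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 93--102.

\bibitem[Garey, Johnson, and Stockmeyer(1976)]{GJS1976}
Garey, M.~R., D.~S. Johnson, and L.~Stockmeyer (1976). Some simplified NP-complete graph problems. \emph{Theoretical Computer Science} 1, 237--267.

\bibitem[Gossner(2000)]{Gossner2000}
Gossner, O. (2000). Comparison of information structures. \emph{Games and Economic Behavior} 30, 44--63.

\bibitem[Kamenica and Gentzkow(2011)]{KG2011}
Kamenica, E. and M.~Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.

\bibitem[Lagziel, Lehrer, and Wang(2025)]{LLW2025}
Lagziel, D., E.~Lehrer, and T.~Wang (2025). Comparison of oracles. Working paper, November 2025; also circulated in two parts.

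\bibitem[Lagziel, Lehrer, and Wang(2026)]{LLW2026}
Lagziel, D., E.~Lehrer, and T.~Wang (2026). Comparison of deterministic information providers. arXiv preprint, September 2026.

\bibitem[Lehrer, Rosenberg, and Shmaya(2013)]{LRS2013}
Lehrer, E., D.~Rosenberg, and E.~Shmaya (2013). Garbling of signals and outcome equivalence. \emph{Games and Economic Behavior} 81, 179--191.

\bibitem[Lov\'asz(1978)]{Lovasz1978}
Lov\'asz, L. (1978). Kneser's conjecture, chromatic number, and homotopy. \emph{Journal of Combinatorial Theory, Series A} 25, 319--324.

\bibitem[Renegar(1992)]{Renegar1992}
Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{Journal of Symbolic Computation} 13, 255--299.

\end{thebibliography}

\appendix
\section{Proofs}

We repeatedly use the fact that two independent random variables that are almost surely equal are almost surely constant.

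\subsection{Proof of Proposition \ref{prop:exact}}

\begin{proof}
If $F_1$ refines $F_2$, take $\tau_1=\tau_2$. For the converse, let $G$ have action sets $\{0,1\}$ and zero payoffs, so that every profile is an equilibrium. Fix $\w$. Consider outcomes in which, conditional on $\w$, all players choose the same action and both actions have positive probability. The set $\D(G(\tau))$ contains such an outcome if and only if $\tau(\cdot|\w)$ is not a point mass.

For $E\in F_2$, let $\tau_2$ toss a fair coin on $E$ and send a fixed signal elsewhere. If $\D(G(\tau_1))=\D(G(\tau_2))$, then $E$ is the set of states in which $\tau_1$ is not a point mass. Hence $E$ is a union of atoms of $F_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:match}
If $\tau_1$ matches $\tau_2$, then $\D(G(\tau_2))\subseteq\D(G(\tau_1))$ for all $G$. Conversely, for each $\tau_2$ there are a game $G^*$ and an outcome $\nu\in\D(G^*(\tau_2))$ such that every $\tau_1$ with $\nu\in\D(G^*(\tau_1))$ matches $\tau_2$.
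\end{lemma}

\begin{proof}
Let $(\sigma_i)$ be an equilibrium of $G(\tau_2)$. In $G(\tau_1)$, let player $i$ play $\sigma_i(\Pi_i(\w),d(\w,t))$ after signal $t$. This is a strategy by (M1), and the profile has the same outcome by (M2). Suppose that player $i$ observes $(\Pi_i(\w),t)$, and put $s=d(\w,t)$. By (M1), in every state $\w'$ that he considers possible, each opponent $j$ plays $\sigma_j(\Pi_j(\w'),s)$. By (M3), his belief about the state is the one he would hold after $s$ under $\tau_2$. His action is therefore a best reply.

For the converse, let $S_0$ be the set of signals used by $\tau_2$. In $G^*$, each player $i$ names a signal $s_i\in S_0$. He also either abstains, which pays zero, or chooses a state $\w'$ and a sign. In state $\w$, this bet pays
\[
\pm\bigl(\one\{\w=\w'\}-\mu^i_{\tau_2}(\w'|\w,s_{i+1})\bigr).
\]
Indices are taken modulo $n$, and undefined posteriors are replaced by zero. The signal a player names does not affect his own payoff. Under $\tau_2$, naming the public signal and abstaining is an equilibrium, because all bets are fair. Let $\nu$ be its outcome.

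Suppose that an equilibrium of $G^*(\tau_1)$ induces $\nu$. Given a pair $(\w,t)$ of positive probability, the named signals are independent and almost surely equal. They therefore equal a constant $d(\w,t)$. Each player's choice depends only on his atom and on $t$, which gives (M1). Equality of the outcomes gives (M2). All players abstain, so no bet of either sign is profitable, which gives (M3).
\end{proof}

\begin{lemma}\label{lem:system}
\begin{enumerate}[(a)]
\item Every solution of the matching system of $\tau_2$ matches $\tau_2$.
\item If $\tau_2$ is positive and some $\tau_1$ matches it, then its system is solvable.
\item If the system is solvable for all positive strategies with $k$ signals, then it is solvable for all strategies with at most $k$ signals.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $d(\w,\xi)=\xi_C$ for $\w\in C$. Then (M1) holds, and (M2) is \eqref{L2}. If $q(\xi|\w)>0$, then $\tau_2(\xi_C|\w)>0$ by \eqref{L2}. By \eqref{L1}, $q(\xi|\cdot)$ is then a positive multiple of $\tau_2(\xi_C|\cdot)$ on $C$, which gives (M3).

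(b) Suppose that $\tau_1(t|\w)>0$, where $\w\in C$, and put $s=d(\w,t)$. By (M3), $\tau_1(t|\cdot)$ is a positive multiple of $\tau_2(s|\cdot)$ on each $\Pi_i(\w)$. Since $\tau_2$ is positive, $\tau_1(t|\cdot)$ is positive on these atoms, and (M1) gives $d(\cdot,t)=s$ on them. Any two states of $C$ are joined by a chain of overlapping atoms of the players. Along such a chain, both the translation and the multiple stay the same.

Thus, for each $t$ and $C$, there are two cases. Either $\tau_1(t|\cdot)$ vanishes on $C$, and we choose $\xi_C(t)\in S_0$ arbitrarily. Or $d(\cdot,t)$ has a constant value $\xi_C(t)$ on $C$, and $\tau_1(t|\cdot)$ is proportional to $\tau_2(\xi_C(t)|\cdot)$ there. Then $q(\xi|\w)=\sum_{t:\,\xi(t)=\xi}\tau_1(t|\w)$ is $F_1$-measurable and satisfies \eqref{L1}. It satisfies \eqref{L2} by (M2).

(c) Fix $S_0$ of size $k$, and approximate $\tau_2$ by positive strategies on $S_0$. Their solutions lie in a compact set, and the equations are continuous in $(q,\tau_2)$. Any limit point solves the system of $\tau_2$.
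\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (i) implies (ii). Lemma~\ref{lem:match} shows that (ii) implies (iii) and that (iii) implies (i). None of these steps alters the strategies, so they hold for arbitrary sets of strategies. By Lemma~\ref{lem:system}, (iii) implies (iv), and (v) implies (iii).

It remains to derive (v) from (iv). Let $S_0$ be the set of signals used by $\tau_2$, and put
\[
W=\Bigl\{w\in\mathbb{R}_+^{S_0}:\ \sum_sw_s\,\tau_2(s|\w)=1\text{ for all }\w\Bigr\}.
\]
This set is bounded, because each signal is used in some state. It is defined by at most $m$ distinct equations, so each of its vertices has at most $m$ nonzero coordinates. The all-ones vector lies in $W$, and is thus a convex combination $\sum_j\theta_jw^j$ of vertices.

Each $\tau^j(s|\w)=w^j_s\,\tau_2(s|\w)$ is a strategy of Oracle~2 with at most $m$ signals. By (iv) and Lemma~\ref{lem:system}(c), its system has a solution $q^j$ on $S_0^{\CK}$. If $q^j(\xi|\cdot)$ does not vanish on $C$, then $w^j_{\xi_C}>0$ by \eqref{L2}. Cancelling this factor shows that $q^j$ satisfies \eqref{L1} for $\tau_2$ itself. Hence so does $q=\sum_j\theta_jq^j$. Finally, $q$ satisfies \eqref{L2} because $\sum_j\theta_j\tau^j=\tau_2$.
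\end{proof}

\subsection{Proof of Corollary \ref{cor:decide}}

\begin{proof}
Multiplying each function $q(\xi|\cdot)$ by its own nonnegative constant preserves measurability and \eqref{L1}. With $m$ signals, \eqref{L2} consists of $m|\Omega|$ equations. By Carath\'eodory's theorem for cones, a solvable system therefore has a solution that uses at most $m|\Omega|$ lists.

Encode the $j$-th list by variables $y_{jCs}$ with $y_{jCs}^2=y_{jCs}$ and $\sum_sy_{jCs}=1$. Let $q_j\geq0$ be its $F_1$-measurable probability. For $\w,\w'\in C$, the system becomes
\[
y_{jCs}\bigl(q_j(\w)\tau_2(s|\w')-q_j(\w')\tau_2(s|\w)\bigr)=0,
\qquad \sum_jy_{jCs}\,q_j(\w)=\tau_2(s|\w).
\]
So (iv) is a sentence $\forall\tau_2\,\exists(q,y)$ over the reals, with polynomially many variables and polynomials. By \citet{Renegar1992}, a sentence with two quantifier blocks of sizes $n_1,n_2$ and $M$ polynomials of degree at most $3$ can be decided in time $(3M)^{O(n_1n_2)}$ times a polynomial in its length.
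\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\paragraph{The environment.}
Fix $k,m\geq3$ and a nonempty graph $\Gamma$ without isolated vertices. Enlarge each edge to a $k$-element \emph{block} by adding $k-2$ new vertices that belong to no other block. Let $X$ be the set of all vertices. Let $Z$ be the set of vectors $z\in\{0,\dots,m-1\}^X$ whose support lies in some block. A \emph{line in direction $x$} is a set of $m$ points of $Z$ that agree outside coordinate $x$. All points of such a line are supported in a common block containing $x$.

The environment $\mathcal{E}(\Gamma,k,m)$ is defined as follows.
\begin{itemize}
\item The states are the pairs $(\ell,z)$, where $\ell$ is a line and $z\in\ell$. The prior is uniform.
\item Both players observe $\ell$, so the CKCs correspond to the lines.
\item Oracle~2 observes only the number $z_x$, where $x$ is the direction of $\ell$.
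\item Oracle~1 observes $z$, except that it cannot tell the indicator vectors $\one_e$ of the blocks $e$ from one another.
\end{itemize}
Thus $|F_2|=m$, and a strategy of Oracle~2 is a stochastic matrix $p$ with rows $p_0,\dots,p_{m-1}$. We write strategies of Oracle~1 as $q(\cdot|z)$.

Call a positive stochastic matrix \emph{generic} if the logarithms of its entries are linearly independent over $\mathbb{Q}$. With at least two columns, almost every stochastic matrix is generic. Indeed, each of the countably many nontrivial rational combinations of these logarithms is a nonconstant analytic function, so it vanishes on a null set.

\begin{lemma}\label{lem:gadget}
Let $p$ be a positive strategy with signal set $S_0$ in $\mathcal{E}(\Gamma,k,m)$.
\begin{enumerate}[(a)]
\item Suppose that a random vector $\xi\in S_0^X$ always has the same multiset of values on all blocks, and that its coordinates in each block are independent with law $p_0$. Then the matching system of $p$ is solvable.
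\item Suppose that $p$ is generic, $q$ solves its system, and $q$ uses the list $\xi$. Then $\xi$ assigns one signal $\xi_x$ to all lines in direction $x$, the multiset $(\xi_x)_{x\in e}$ is the same for all blocks $e$, and
\begin{equation}\label{eq:product}
q(\xi|z)=q(\xi|0)\prod_{x\in X}\frac{p_{z_x}(\xi_x)}{p_0(\xi_x)}\qquad\text{for all }z\in Z.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) View $\xi$ as the list that assigns $\xi_x$ to all lines in direction $x$. Let $q(\cdot|0)$ be its law, and define $q$ by \eqref{eq:product}. The multiset condition makes $q(\cdot|\one_e)$ independent of $e$, so $q$ is $F_1$-measurable. Along a line only one factor varies, which gives \eqref{L1}. If $z$ is supported in $e$, then under $q(\cdot|z)$ the coordinates $\xi_x$, $x\in e$, are independent with laws $p_{z_x}$. This gives \eqref{L2}.

(b) Every point of $Z$ is connected to $0$ by lines, so \eqref{L1} shows that $q(\xi|\cdot)$ is positive everywhere. Take two lines in direction $x$ that differ only in one other coordinate $y$, where they have values $c\neq c'$. Let $s$ and $s'$ be their signals. One of $c,c'$ is nonzero, so the whole square obtained by varying $(z_x,z_y)$ lies in $Z$. Write $Q(z_x,z_y)$ for $q(\xi|z)$ on this square. Since $m\geq3$, we can choose $b\notin\{c,c'\}$. Choose also $b'\neq b$. Applying \eqref{L1} in direction $x$ gives
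\[
\frac{Q(b,c)\,Q(b',c')}{Q(b',c)\,Q(b,c')}=\frac{p_b(s)\,p_{b'}(s')}{p_{b'}(s)\,p_b(s')}.
\]
Applying \eqref{L1} in direction $y$ expresses the same ratio as a product of entries of $p_c$ and $p_{c'}$ and their inverses. By genericity, the entries of $p_b$ must cancel, so $s=s'$.

Setting the other coordinates to zero one at a time now shows that every line in direction $x$ has the same signal as the one through $0$. Formula \eqref{eq:product} follows from \eqref{L1}. Finally, $F_1$-measurability makes $\prod_{x\in e}p_1(\xi_x)/p_0(\xi_x)$ independent of $e$. By genericity, this product determines the multiset.
\end{proof}

\begin{lemma}\label{lem:color}
If $k\leq m$, then Oracle~1 dominates Oracle~2 in $\mathcal{E}(\Gamma,k,m)$ if and only if $\Gamma$ is $k$-colorable.
\end{lemma}

\begin{proof}
A proper $k$-coloring extends to a map $\chi:X\to\{1,\dots,k\}$ that is bijective on each block. Given a positive $p$, draw $t_1,\dots,t_k$ independently from $p_0$ and put $\xi_x=t_{\chi(x)}$. Lemma~\ref{lem:gadget}(a) and Theorem~\ref{thm:main} give dominance.

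Conversely, assume dominance. Let $p$ be a generic invertible $m\times m$ stochastic matrix, and let $q$ solve its system. Fix a block $e$, and let $\lambda$ be the law of $(\xi_x)_{x\in e}$ under $q(\cdot|0)$. Summing \eqref{eq:product} over the lists in use gives
\[
\sum_{s\in S_0^e}\lambda(s)\prod_{x\in e}\frac{p_{z_x}(s_x)}{p_0(s_x)}=1
\qquad\text{for all }z\in\{0,\dots,m-1\}^e.
\]
The coefficient matrix is the $k$-th tensor power of the invertible matrix $(p_b(s)/p_0(s))_{b,s}$. The product law $p_0^{\otimes e}$ is a solution, so it equals $\lambda$. Since $k\leq m$, some list in use has $k$ distinct values on $e$. By Lemma~\ref{lem:gadget}(b), it has these same $k$ values on every block. It therefore colors $\Gamma$ properly.
\end{proof}

For part (a) of the theorem, we need a graph whose obstruction to $k$-coloring disappears once two of the colors are identified. Let $\mathcal{U}$ be an urn containing $k$ balls, labeled $*,*,1,\dots,k-2$.

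\begin{lemma}\label{lem:kneser}
For each $k\geq3$, there are a graph $\Gamma_k$ and a random labeling $L$ of its vertices with the following properties. The graph has no isolated vertices and is not $k$-colorable. For each edge $xy$, the pair $(L(x),L(y))$ has the law $\rho$ of two draws without replacement from $\mathcal{U}$.
\end{lemma}

\begin{proof}
The Kneser graph on the $r$-subsets of an $M$-element set joins two subsets when they are disjoint. For $M\geq2r$, its chromatic number is $M-2r+2$ \citep{Lovasz1978}. Take $M=2r+k-1$, so that this number is $k+1$. We will choose $r$ large.

Give the $M$ elements independent uniform signs $\varepsilon_i\in\{-1,1\}$. For a vertex $x$, put
\[
V(x)=\sum_{i\in x}\varepsilon_i-\sum_{i\notin x}\varepsilon_i.
\]
Call $x$ \emph{high} if $V(x)\geq k$, \emph{low} if $V(x)\leq-k$, and \emph{neutral} otherwise. For an edge $xy$,
\[
|V(x)+V(y)|=2\Bigl|\sum_{i\notin x\cup y}\varepsilon_i\Bigr|\leq2(k-1),
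\]
so its ends are never both high or both low. Let $\alpha$, $\beta$ and $\gamma$ be the probabilities that neither end, only $x$, and both ends are neutral. By symmetry, they are the same for all ordered edges, and $\alpha+2\beta+\gamma=1$. Since $V(x)$ is a sum of $M$ independent uniform signs, $\beta+\gamma\to0$ as $r\to\infty$.

Let $\bar\rho$ be the marginal of $\rho$, and let $\delta_*$ be the point mass at $*$. Define signed measures
\[
\bar\eta=\frac{\bar\rho-(\beta+\gamma)\delta_*}{\alpha+\beta},\qquad
\eta=\frac{\rho-\beta(\delta_*\otimes\bar\eta+\bar\eta\otimes\delta_*)-\gamma\,\delta_*\otimes\delta_*}{\alpha}.
\]
Then $\bar\eta$ has total mass one, and $\eta$ is symmetric with marginal $\bar\eta$. The terms subtracted from $\rho$ tend to zero. They are supported on the pairs containing $*$, and $\rho$ is positive on all such pairs. So $\eta$ is a probability distribution for large $r$.

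Draw $(U,U')$ from $\eta$, independently of the signs. Label the high vertices $U$, the low vertices $U'$ and the neutral vertices $*$. The labels of each edge then have law
\[
\alpha\eta+\beta(\delta_*\otimes\bar\eta+\bar\eta\otimes\delta_*)+\gamma\,\delta_*\otimes\delta_*=\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:few}
For all $k,m\geq3$, the matching system of every strategy with at most $k-1$ signals is solvable in $\mathcal{E}(\Gamma_k,k,m)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:system}(c), we may assume that the strategy $p$ is positive. Extend $L$ to the added vertices of each block by drawing the remaining $k-2$ balls in random order. On each block, $L$ is now a uniformly random ordering of $\mathcal{U}$.

Independently of $L$, draw $t_1,\dots,t_k$ independently from $p_0$. Two of the draws coincide, so a fixed rule can rearrange them as $v_*,v_*,v_1,\dots,v_{k-2}$. Put $\xi_x=v_{L(x)}$. On each block, $\xi$ is a uniformly random rearrangement of $(t_1,\dots,t_k)$. All blocks therefore carry the same multiset, and the coordinates in each block are independent with law $p_0$. Lemma~\ref{lem:gadget}(a) applies.
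\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For (a), take $\mathcal{E}(\Gamma_m,m,m)$. Lemmas~\ref{lem:few} and \ref{lem:system}(a) give the matching strategies, and Lemma~\ref{lem:color} rules out dominance.

For (b), the environment $\mathcal{E}(\Gamma,3,m)$ has at most $3m^3$ states for each edge of $\Gamma$. Lemma~\ref{lem:color} is thus a polynomial reduction from $3$-colorability, which is NP-complete \citep{GJS1976}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seq}}

\begin{proof}
Suppose that $\CK$ is partitioned into admissible groups, and fix a $T$-round strategy $\tau_2$. For each group $K$, Oracle~1 independently draws a sequence from the law that $\tau_2$ uses on the atom $\varphi_K(\w)$. In round $r$ it announces the $r$-th entry of every sequence. This strategy is $F_1$-measurable.

On a component $C\in K$, the sequence of $K$ has law $\tau_2(\cdot|\w)$. Conditional on $C$, the other sequences are independent of the pair formed by this sequence and the state. Given an equilibrium under $\tau_2$, let the players follow it using the sequence of their own group. The outcome is unchanged. Conditioning on the other sequences shows that any deviation is a mixture of deviations available under $\tau_2$. None is profitable, so Oracle~1 sequentially dominates Oracle~2.

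For the converse, assume sequential dominance.

\medskip\noindent\emph{Step 1: a strategy of Oracle~2.}
Let $J=|\CK|$, and fix an injective map $\pi:F_2\to(0,1)$. Oracle~2 draws $J$ independent bits, each equal to $1$ with probability $\pi(F_2(\w))$. It reveals them in phases $j=0,\dots,J-1$. Phase $j$ has one round for each word $w\in\{0,1\}^j$, in a fixed order. In round $w$, the oracle announces bit $j+1$ if the first $j$ bits spell $w$, and a blank otherwise.

Call this strategy $\tau_2$. It has $T=2^J-1$ rounds and signal set $S_0=\{0,1,\text{blank}\}$. A history of signals that is possible in one state is possible in all states. We write $\tau(h|\w)$ for the probability that the sequence begins with the history $h$.

\medskip\noindent\emph{Step 2: translating histories.}
Consider the following $T$-round version of $G^*$. In each round, every player names an element of $S_0$. He may also bet, with either sign, on one pair $(\w',s')\in\Omega\times S_0^T$. If the state is $\w$ and player $i+1$ names the sequence $\hat s$, a bet placed by player $i$ in round $r$ pays
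\[
\pm\bigl(\one\{(\w,\hat s)=(\w',s')\}-\Pr\nolimits_{\tau_2}(\w',s'\mid\Pi_i(\w),\hat s_1,\dots,\hat s_r)\bigr).
\]
Undefined conditional probabilities are replaced by zero. A player's payoff is the sum of his bets. Under $\tau_2$, naming the signals and never betting is an equilibrium. By assumption, some equilibrium under some $\tau_1$ has the same outcome.

Given $\w$ and Oracle~1's sequence $t$, the sequences named in this equilibrium are independent and almost surely equal. They thus equal a constant $d(\w,t)$. For each $i$, its first $r$ entries depend only on $\Pi_i(\w)$ and $h=(t_1,\dots,t_r)$. Player $i$ cannot gain by placing a single bet after observing $(\Pi_i(\w),h)$. Hence, whenever $\tau_1(t|\w)>0$,
\begin{equation}\label{eq:fair}
\Pr\nolimits_{\tau_1}(\w',\,d=s'\mid\Pi_i(\w),h)
=\Pr\nolimits_{\tau_2}(\w',s'\mid\Pi_i(\w),d_1(\w,t),\dots,d_r(\w,t))
\end{equation}
for all $(\w',s')$.

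Sum \eqref{eq:fair} over $s'$ and follow chains of the players' atoms, as in Lemma~\ref{lem:system}(b). This shows that if $\tau_1(h|\cdot)$ does not vanish on a component $C$, then:
\begin{enumerate}
\item[(A)] $h$ has a single translation $d_C(h)$ on $C$, and $\tau_1(h|\cdot)$ is a positive multiple of the positive function $\tau_2(d_C(h)|\cdot)$ there.
\end{enumerate}
Conditioning \eqref{eq:fair} on the state then gives:
\begin{enumerate}
\item[(B)] given $\w\in C$ and $h$, the next translated signal has the law of Oracle~2's next signal given $\w$ and $d_C(h)$.
\end{enumerate}
Both statements also hold for the empty history, because the two outcomes are equal.

\medskip\noindent\emph{Step 3: a group is admissible or can be split.}
Fix an atom $R$ of $F_1\wedge\CK$. By (A) and $F_1$-measurability, each $\tau_1(h|\cdot)$ is either positive throughout $R$ or zero throughout $R$. In the first case, call $h$ \emph{live}. Every live history shorter than $T$ has a live extension.

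Let $h$ be a live history ending just before round $w$ of phase $j$. Let $K$ be the set of components in $R$ whose first $j$ translated bits spell $w$, and suppose that $K$ is nonempty. After any live one-signal extension $ht$, the components in $K$ translate the new signal as a bit. The other components in $R$ translate it as a blank. Say that $ht$ \emph{splits} $K$ if two members of $K$ obtain different bits. We claim that $K$ is admissible if no live extension splits it.

In that case, let $S_1$ be the set of signals $t$ for which $ht$ is live and the common bit is $1$. Define
\[
f(\w)=\sum_{t\in S_1}\frac{\tau_1(ht|\w)}{\tau_1(h|\w)}\quad\text{for }\w\in R,
\qquad f(\w)=0\quad\text{for }\w\notin R.
\]
This function is $F_1$-measurable. By (B), it equals $\pi(F_2(\w))$ on the components in $K$. If $C\subseteq R$ is not in $K$, then Oracle~2 surely sends a blank after $d_C(h)$. For each live $ht$ we thus have $\tau_2(d_C(ht)|\cdot)=\tau_2(d_C(h)|\cdot)$, so by (A) every term of $f$ is constant on $C$. Composing $f$ with any map $\mathbb{R}\to F_2$ that is a left inverse of $\pi$ gives the required $\varphi_K$. This proves the claim.

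\medskip\noindent\emph{Step 4: conclusion.}
Build a live history round by round, choosing a splitting extension whenever one exists. Let $\mathcal{K}_j$ be the partition of the components in $R$ according to their first $j$ translated bits. Each of $\mathcal{K}_1,\dots,\mathcal{K}_J$ refines its predecessor. There are at most $J$ components, so $\mathcal{K}_{j+1}=\mathcal{K}_j$ for some $j<J$. No splitting extension was then available in any round of phase $j$. By Step~3, every member of $\mathcal{K}_j$ is admissible. Collecting these groups over all atoms $R$ gives a partition of $\CK$ into admissible sets.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:seq} by taking $T=1$.

(a) Assume dominance. Take a generic strategy $\tau_2$ with two signals, and a solution $q$ of its system. For each atom $R$ of $F_1\wedge\CK$, choose a list $\xi$ that is used somewhere in $R$. By \eqref{L1} and measurability, it is used throughout $R$, and there are constants $\kappa_C$ with
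\[
\log q(\xi|\w)=\kappa_C+\log\tau_2(\xi_C|\w)\qquad\text{for }\w\in C\subseteq R.
\]
By genericity, there is a $\mathbb{Q}$-linear map $\mathbb{R}\to\mathbb{Q}$ that sends $\log\tau_2(s|\w)$ to $\one_E(\w)$ for all $s$ and $\w$. Applying it to these identities gives $f=g+\one_E$, where $f$ is $F_1$-measurable and $g$ is $\CK$-measurable.

Now suppose that such $f$ and $g$ exist. Rounding both down preserves the identity, so assume that they are integer-valued. Let $K_j$ be the set of components on which $g=j$. Define $\varphi_{K_j}(\w)$ to be $E$ if $f(\w)>j$, and $E^c$ otherwise. This map equals $F_2(\w)$ where $g=j$. It equals $E$ where $g>j$, and $E^c$ where $g<j$. So each $K_j$ is admissible, and $F_1$ groupwise refines $F_2$. The existence of $f$ and $g$ can be decided by Gaussian elimination.

\medskip
For (b) and (c), we show that groupwise refinement holds in $\mathcal{E}(\Gamma,k,m)$ if and only if $\Gamma$ is $k$-colorable, for all $k,m\geq3$.

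Suppose that $\chi:X\to\{1,\dots,k\}$ is bijective on each block. Let $K_j$ consist of the lines whose direction has color $j$, and put $\varphi_{K_j}(\ell,z)=\sum_{x:\,\chi(x)=j}z_x$. At most one term is nonzero. The sum is $1$ at every $\one_e$, so the map is $F_1$-measurable. On a line in direction $x$, it equals $z_x$ if $\chi(x)=j$ and is constant otherwise. So each $K_j$ is admissible.

Conversely, take a partition into admissible groups. Let $p$ be generic, with at least as many signals as there are groups. In state $\w$, draw a signal from $p_{\varphi_K(\w)}$ independently for each group $K$, and assign it to all lines in $K$. The law of the resulting list solves the matching system of $p$. It uses a list $\xi$ that gives different signals to different groups. By Lemma~\ref{lem:gadget}(b), all lines with the same direction belong to one group, and $\xi$ has the same multiset of values on all blocks.

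Let $x\neq y$ lie in one block, and let $z$ be the unit vector of coordinate $x$. The lines through $z$ in directions $x$ and $y$ give two states in one atom of $F_1$. Oracle~2 observes $1$ in the first state and $0$ in the second, so these lines belong to different groups. Hence $\xi$ has $k$ distinct values on each block, and it is a proper $k$-coloring.

(b) In $\mathcal{E}(\Gamma_{m+1},m+1,m)$, dominance follows from Lemma~\ref{lem:few} and Theorem~\ref{thm:main}. Groupwise refinement fails because $\Gamma_{m+1}$ is not $(m+1)$-colorable.

(c) A partition into admissible sets can be verified in polynomial time by the test following Definition~\ref{def:group}. Hardness follows from the reduction $\Gamma\mapsto\mathcal{E}(\Gamma,3,m)$.
\end{proof}

\end{document}
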